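# Continuous feedback on the maximal reach-avoid set of a robotic manipulator: existence and the cost of a gain bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one continuous state feedback can drive a path-constrained manipulator to its target from every state of the maximal reach-avoid set, and how much of that set is lost if the feedback must be $K$-Lipschitz. We assume smooth data, speeds bounded away from zero, no islands, a strictly feasible motion, and nondegenerate singular states, namely states where a torque limit is reached at a zero-inertia point. We give a necessary and sufficient condition for a continuous feedback to exist, and we determine the least lost area up to constant factors as $K\to\infty$. The loss is zero, or of order $K^{-2}$, $K^{-2}\log K$, $K^{-1-\beta}$ with $0<\beta<1$, or $K^{-1}$. Each rate is achieved by an explicit controller, and all occur for a two-joint arm. On a nondegenerate path and for almost all constant torque limits, only $0$, $K^{-2}$ and $K^{-1}$ occur.

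## I. Introduction

Projecting the dynamics of a manipulator on a prescribed path gives a double integrator whose acceleration lies between two state-dependent bounds, $D(x)$ and $A(x)$. This reduction underlies time-optimal planning [1], [2] and its reachability-based versions [3].

McGovern, Athanasopoulos and McLoone [4] use it for feedback design. They compute an inner approximation of the maximal reach-avoid set $\mathcal R$, the set of states that can be steered safely to a target. They then apply controllers $u=D+\lambda(A-D)$ with a Lipschitz actuation level $\lambda$, aiming at Lipschitz torques.

Their framework suggests a question: does a continuous safe feedback exist on *all* of $\mathcal R$, and if not, how much of $\mathcal R$ can a feedback with Lipschitz constant $K$ retain?

**Illustrative Example 1.** A unit mass follows $q(s)=(s,s^2/2)$, $|s|\le 1/4$, with forces $|\tau_i|\le1$ and free terminal speed. With $z=\dot s^2/2$ and $u=\ddot s$, we have $\tau_1=u$ and $\tau_2=su+2z$. The states $(s,1/2)$, $s<0$, require $u\ge0$, and $u=0$ takes them safely to the end. The states $(s,(1+s)/2)$, $s>0$, require $u=-1$, which also takes them safely to the end. Both families converge to $(0,1/2)$, so no continuous feedback serves them all.

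In this example $D$ is discontinuous, so the Lipschitz property stated in [4, Proposition 1] requires such states to be excluded. These states are well known in time-optimal control [5]–[7]. Shiller and Lu [6] separate those at which the extreme accelerations can be used from those at which they cannot. Pham [7] observes that $D$ has no continuous extension there, and computes the acceleration that passes through the singularity. He also reports 307 singularities on 1000 random paths of a seven-joint arm.

These works concern a single optimal trajectory, as does the study of jerk limits in [8]. The feedback laws of [9], [10] address tracking errors, without a bound on the Lipschitz constant. Related discontinuities of optimisation-based safe controllers are analysed in [11], [12]. To our knowledge, no earlier work bounds the loss over all Lipschitz feedbacks for this system.

Under Assumptions 1–3 below, we sort the singular states in $\mathcal R$ into five types. We show that the types decide whether a continuous feedback exists (Theorem 1) and fix the order of the optimal loss (Theorem 2). The two generic types behave very differently. At one, only states within $O(1/K)$ of the singularity need be lost. The other costs an area of order $1/K$, and forces a torque discontinuity on every safe motion from a whole arc of states.

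Section II sets up the problem and Section III classifies singular states. Section IV gives the ordering properties we need. Sections V and VI contain the main results and the controllers. Section VII realises every rate, and Section VIII concludes. The proofs are in the Appendix.

## II. Preliminaries

*Notation:* A prime denotes $d/ds$. The area of a planar set $\mathcal S$ is $|\mathcal S|$, and $\mathbb B(p,\delta)$ is the open ball of radius $\delta$ about $p$. We write $f\asymp g$ if $c_1g\le f\le c_2g$ for all large arguments, with $c_1,c_2>0$. Constants may depend on the robot, path, constraints and target.

Let $M_L(q)$ be the inertia matrix of an $N$-joint manipulator. On a path $q(s)$, $s\in[0,1]$, the dynamics are
$$M(s)\ddot s+C(s)\dot s^2+g(s)=\tau,\qquad M=M_Lq'.$$
We use the state $x=(s,z)$, where $z=\dot s^2/2$, and the input $u=\ddot s$, so that $z'=u$. The torque limits $\tau_i^{\min}(x)\le\tau_i\le\tau_i^{\max}(x)$ become
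$$a_j(s)u+b_j(s,z)\le0,\qquad j=1,\dots,2N,\tag{1}$$
where the $a_j$ are the functions $\pm M_i$. Let $\mathcal U_x$ be the set of inputs satisfying (1). The constraint set and the target are
$$\mathcal X=\{x: s\in[0,1],\ C^l(s)\le z\le C^u(s),\ \mathcal U_x\ne\emptyset\},$$
$$\mathcal X_{\rm T}=\{x\in\mathcal X:s=1,\ z_l\le z\le z_u\}.$$

**Assumption 1.** The functions $a_j,b_j$ are $C^2$, and $M(s)\neq0$ for all $s$. The bounds $0<C^l<C^u$ are continuous. Every vertical slice of $\mathcal X$ is an interval.

As in [4], this excludes islands. The slice condition is automatic for constant torque limits, since (1) is then affine in $(z,u)$. The condition $C^l>0$ makes travel times finite and the change from $\dot s$ to $z$ bi-Lipschitz, so our rates also hold in the $(s,\dot s)$ plane. Since $M\ne0$, admissible inputs obey a uniform bound $|u|\le\bar u$. Thus $\mathcal X$ is compact and $\mathcal U_x=[D(x),A(x)]$ on $\mathcal X$.

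**Assumption 2.** There is a $C^2$ function $z_0$ on $[0,1]$, with $z_l<z_0(1)<z_u$, that satisfies the speed bounds and (1) strictly, with $u=z_0'$.

**Definition 1.** A *trajectory* is a Lipschitz function $y$ with graph in $\mathcal X$ and $y'(s)\in\mathcal U_{(s,y(s))}$ almost everywhere. It is *safe* if it ends in $\mathcal X_{\rm T}$. The *maximal reach-avoid set* $\mathcal R$ consists of $\mathcal X_{\rm T}$ and the initial states of all safe trajectories.

**Definition 2.** For a continuous feedback $k:\mathbb R^2\to\mathbb R$, let $\mathcal R_k$ consist of $\mathcal X_{\rm T}$ and the states from which some solution of $z'=k(s,z)$ is a safe trajectory. The *loss at gain $K$* is
$$\ell(K)=\inf\{|\mathcal R\setminus\mathcal R_k|: k\text{ is }K\text{-Lipschitz}\}.$$

The feedback need not be admissible at the states it abandons. The set $\mathcal R_k$ is closed by the Arzelà–Ascoli theorem.

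Fix $\eta>0$ such that $z_0+\theta$ is a safe trajectory whenever $|\theta|\le2\eta$.

**Lemma 1.** *The set $\mathcal R$ is compact and has the form $\{Z_l(s)\le z\le Z_u(s)\}$, with $Z_l\le z_0-2\eta$ and $Z_u\ge z_0+2\eta$.*

We put $\mathcal R^\circ=\{Z_l(s)<z<Z_u(s)\}$. This set is dense in $\mathcal R$ and has the same area.

## III. Singular states and their types

A state $p=(s_p,z_p)$ is *singular* if $a_j(s_p)=b_j(p)=0$ for some $j$. Let $\Sigma$ be the set of singular states in $\mathcal R$.

For $p\in\Sigma$, let $\hat D$ and $\hat A$ be the acceleration bounds given by the constraints with $a_i(s_p)\ne0$ alone. They are Lipschitz near $p$. Put $u_d=\hat D(p)$, $u_a=\hat A(p)$, and
$$\rho=-\frac{a_j'(s_p)}{\partial_zb_j(p)},\qquad m=-\frac{\partial_sb_j(p)}{\partial_zb_j(p)},\qquad \phi(u)=m+(\rho-1)u.\tag{2}$$

**Assumption 3.** Every $p\in\Sigma$ has $0<s_p<1$ and $C^l(s_p)<z_p<C^u(s_p)$. Its index $j$ is unique, $u_d<u_a$, and the four numbers $a_j'(s_p)$, $\partial_zb_j(p)$, $\phi(u_d)$, $\phi(u_a)$ are nonzero.

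Corollary 1 shows that this assumption is generic for constant torque limits. It makes the points of $\Sigma$ isolated, so $\Sigma$ is finite. Assumptions 1–3 are in force from now on.

If $\partial_zb_j(p)>0$, then $p$ is the top of its slice of $\mathcal X$, and $z_p=Z_u(s_p)$. We state all local definitions and arguments for this case. If $\partial_zb_j(p)<0$, they are applied after the reflection $(z,u)\mapsto(-z,-u)$, which preserves $\rho$. Whenever we discuss one singular state, we translate it to the origin.

Up to a positive factor, $\phi(u)$ is the rate at which constraint $j$ gains slack as a trajectory crosses $p$ with input $u$. Testing its sign at the extreme inputs is in the spirit of [6].

The *braking arc* $y_d$ is the solution of $z'=\hat D(s,z)$ through $p$. A safe trajectory from $p$ satisfies $y'\ge\hat D(s,y)$, so $Z_u\ge y_d$ just to the right of $p$.

**Definition 3.** A state $p\in\Sigma$ with $\phi(u_d)>0$ is *tight* if $Z_u=y_d$ on some interval $[0,r]$, $r>0$. It is a *saddle* if $\rho<0$ and $\phi(u_a)<0$. For a saddle, we put $\beta=-1/\rho$ and let $u^*\in(u_d,u_a)$ be the zero of $\phi$.

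Tightness means that even the hardest braking from $p$ leaves no margin. Table I assigns a type and a rate to each $p\in\Sigma$.

**Table I.** Types of singular states.

| Type | Conditions | Rate $\omega_p(K)$ |
|---|---|---|
| 1 | $\phi(u_d)<0$ | $K^{-1}$ |
| 2 | $\phi(u_d)>0$, not tight | $K^{-2}$ |
| 3 | tight, $\rho>0$ | $0$ |
| 4 | tight, $\rho<0$, $\phi(u_a)>0$ | $K^{-2}$ |
| 5 | tight saddle | $K^{-2}$ if $\beta>1$; $K^{-2}\log K$ if $\beta=1$; $K^{-1-\beta}$ if $\beta<1$ |

**Lemma 2.** *A state of type 1 has $\phi(u_a)>0$ and $\rho>1$.*

The case worked out in [7] is $\rho<0$. The opposite sign therefore contains both the most costly type and the only harmless one. The value $u^*$ is the singular acceleration of [7], and we need the following properties of the corresponding trajectory.

**Lemma 3.** *Through a saddle there is a trajectory $\gamma$, defined on some $[-r,r]$, on which constraint $j$ holds with equality. Its derivative is Lipschitz, $\gamma'(0)=u^*$, and $Z_u=\gamma$ on $[-r,0]$. The input $\gamma'(s)$ is admissible at every state near $p$ with $z\le\gamma(s)$.*

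## IV. Ordering properties of a saturated feedback

Let $k_0(x)$ be the point of $[D(x),A(x)]$ nearest to
$$z_0'(s)-\frac{2\bar u}{\eta}\big(z-z_0(s)\big).$$
This is a saturated tracking law in the spirit of [9]. It equals $D$ for $z\ge z_0+\eta$ and $A$ for $z\le z_0-\eta$. It thus follows the rule of [4]: actuation level $0$ on the upper boundary and $1$ on the lower one.

**Lemma 4.** *(i) For $0<\delta\le1$, $k_0$ is $O(1/\delta)$-Lipschitz on $\mathcal R\setminus\bigcup_{p\in\Sigma}\mathbb B(p,\delta)$.*

*(ii) Near a state of type 3, $k_0$ is Lipschitz on $\mathcal R$.*

*(iii) There is $L>0$ such that $k_0(s,z)+Lz$ is nondecreasing in $z$ on every slice of $\mathcal R$.*

The one-sided bound (iii) survives at singular states. It gives a quantitative form of the trajectory ordering used in [4].

**Lemma 5.** *From each state of $\mathcal R^\circ$, the equation $z'=k_0(s,z)$ has a unique forward solution $y$. It is safe and stays in $\mathcal R^\circ$. For $s_1\le s_2$,*
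$$Z_u(s_2)-y(s_2)\ge e^{-L}\big(Z_u(s_1)-y(s_1)\big),\tag{3}$$
*and likewise for $y-Z_l$. Any two such solutions satisfy*
$$|y_1(s_1)-y_2(s_1)|\le e^{L}|y_1(s_2)-y_2(s_2)|.\tag{4}$$

**Lemma 6.** *Let $p$ have type 2. Then $(r,y_d(r))\in\mathcal R^\circ$ for all small $r>0$. There is $\theta_0>0$ such that a state $x$ close enough to $p$ lies in $\mathcal R$ whenever $\hat D(x)+\theta\in\mathcal U_x$ for some $\theta\in[0,\theta_0]$.*

## V. Feedback on the maximal reach-avoid set

**Theorem 1.** *Under Assumptions 1–3, the following are equivalent.*

*(i) Some continuous feedback has $\mathcal R_k=\mathcal R$.*

*(ii) Some Lipschitz feedback has $\mathcal R_k=\mathcal R$.*

*(iii) Every singular state in $\mathcal R$ has type 3.*

Our main result quantifies the obstruction.

**Theorem 2.** *Under Assumptions 1–3,*
$$\ell(K)\asymp\max_{p\in\Sigma}\omega_p(K)\qquad(K\to\infty),$$
*where $\omega_p$ is given by Table I and an empty maximum is zero.*

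At a state of type 1, the obstruction also applies to open-loop and dynamic controllers.

**Proposition 1.** *Let $p$ have type 1. There are $r,c>0$ with the following properties.*

*(i) The arc $\{(s,y_d(s)):-r\le s<0\}$ lies in $\mathcal R$. Every safe trajectory from it passes through $p$ and has discontinuous acceleration there.*

*(ii) For each $J\ge1$, the states of $\mathcal R$ that have no safe trajectory with $J$-Lipschitz derivative contain a set of area $c/J$.*

We now specialise to constant torque limits.

**Corollary 1.** *Fix the path, speed bounds and target, with regularity as in Assumption 1. Suppose every zero of every $M_i$ lies in $(0,1)$ and satisfies $M_i'\neq0$ and $M_i'+2C_i\ne0$. For almost every vector of constant torque limits satisfying Assumption 2, Assumption 3 holds and no singular state is tight. For these limits:*

- *if $\Sigma$ is empty, $\ell(K)=0$ for large $K$;*
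- *if some state has type 1, $\ell(K)\asymp K^{-1}$;*
- *otherwise, $\ell(K)\asymp K^{-2}$.*

**Corollary 2.** *Suppose Assumptions 1–3 hold with constant torque limits, and let joint $i$ be the singular joint at $p\in\Sigma$. Then, at $s_p$,*
$$\rho=-\frac12-\frac{1}{4C_i}\,q'^\top\frac{\partial M_L}{\partial q_i}q'.$$
*If $M_L$ does not depend on $q_i$, then $\omega_p(K)=K^{-2}$.*

Thus every singular state of a Cartesian robot rules out continuous feedback on $\mathcal R$ and has rate $K^{-2}$. With constant limits, the other rates require configuration-dependent inertia.

## VI. Controller design

Fix a small $\delta>0$. We remove a set $\mathcal W_p$ near each $p\in\Sigma$ and define a feedback $k_\delta$ on the rest of $\mathcal R$.

- At a state of type 3, let $\mathcal W_p=\emptyset$.
- At a saddle of type 2, let $\mathcal W_p=\mathbb B(p,2\delta)\cap\{z>\gamma(s)\}$. In $\mathbb B(p,2\delta)$, set
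$$k_\delta=\chi\gamma'+(1-\chi)k_0,\qquad \chi(x)=\min\{1,\,2-\|x-p\|/\delta\}.$$
- At every other singular state, let $\mathcal W_p=\mathbb B(p,\delta)$.

Elsewhere, set $k_\delta=k_0$. A real Lipschitz function on a subset of the plane extends to the plane with the same constant [13]. We use the name $k_\delta$ also for such an extension from $\mathcal R\setminus\bigcup_p\mathcal W_p$.

**Theorem 3.** *Under Assumptions 1–3 and for small $\delta$, the feedback $k_\delta$ is $O(1/\delta)$-Lipschitz and*
$$|\mathcal R\setminus\mathcal R_{k_\delta}|=O\Big(\max_{p\in\Sigma}\omega_p(1/\delta)\Big).$$
*If no state has type 1 or 5, then $\mathcal R\setminus\mathcal R_{k_\delta}$ lies within distance $O(\delta)$ of $\Sigma$. In that case one Lipschitz feedback serves every state of $\mathcal R$ at the start of the path.*

## VII. An example realising every rate

Consider a horizontal polar arm carrying a unit mass at angle $q_1$ and radius $q_2$. Its dynamics are
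$$\tau_1=q_2^2\ddot q_1+2q_2\dot q_1\dot q_2,\qquad\tau_2=\ddot q_2-q_2\dot q_1^2.$$
Take the path $q_1=s$, $q_2=1+\kappa s^2/2$, with $\kappa\notin\{0,2/3,1\}$. We use a parameter interval $[-l,l]$, with $l$ small depending on $\kappa$; rescaling it to $[0,1]$ does not change the rates. Then
$$\tau_1=q_2^2u+4\kappa sq_2z,\qquad\tau_2=\kappa su+2(\kappa-q_2)z.$$
Impose $|\tau_1|\le1$, $|\tau_2|\le|\kappa-1|$ and $1/8\le z\le1$. The only admissible singular state is $p=(0,1/2)$, where
$$u_d=-1,\qquad u_a=1,\qquad\rho=\frac{\kappa}{2-2\kappa},\qquad\phi(u)=(\rho-1)u.$$
For both targets below, Assumptions 1–3 hold with $z_0=1/4$.

First let the target be the whole final slice. If $2/3<\kappa<1$, then $\rho>1$. The input $1/2$ is safe from $p$, which therefore has type 1. For the other values of $\kappa$ we have $\rho<1$. The input $-1/2$ is safe from $p$, so $p$ is not tight and has type 2.

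Next, when $\rho<1$, lower $z_u$ to the terminal value of the braking arc. That arc is safe. Any trajectory above it stays above it, by the limit on $\tau_1$, and misses the target. Hence $p$ is tight. It has type 3 if $0<\kappa<2/3$, and otherwise type 5 with $\beta=2-2/\kappa$.

**Table II.** Order of $\ell(K)$ for the polar arm.

| Path | Whole final slice | Lowered target |
|---|---|---|
| $0<\kappa<2/3$ | $K^{-2}$ | $0$ |
| $2/3<\kappa<1$ | $K^{-1}$ | not applicable |
| $1<\kappa<2$ | $K^{-2}$ | $K^{-(3-2/\kappa)}$ |
| $\kappa=2$ | $K^{-2}$ | $K^{-2}\log K$ |
| $\kappa>2$ or $\kappa<0$ | $K^{-2}$ | $K^{-2}$ |

Every exponent in $[1,2]$ appears.

## VIII. Conclusions

Under Assumptions 1–3, the singular states of the maximal reach-avoid set decide whether it admits a continuous safe feedback, and they fix the order of the area lost under a gain bound. The boundary rule of [4] achieves this order after local modifications near those states. We have not determined the leading constants. Islands, motions through rest, single-point targets and degenerate singular states are not covered.

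## Appendix

### A. Local form of the constraints

Place $p\in\Sigma$ at the origin. Local arguments take place on $|s|\le r$, with $r$ small and independent of $\delta$, $K$ and $J$. Slopes are bounded by $\bar u$, so the trajectories considered stay within $O(r)$ of $p$ there. The letter $c$ denotes a positive constant that may change between occurrences.

Near $p$, the speed bounds are inactive. So, for bounded $u$, are the constraints $i\ne j$ with $a_i(0)=0$. By the implicit function theorem, constraint $j$ reads $z\le\Psi(s,u)$, where $\Psi$ is $C^2$, $\Psi(0,u)=0$ and $\partial_s\Psi(0,u)=m+\rho u$. Thus $u\in\mathcal U_x$ exactly when
$$\hat D(x)\le u\le\hat A(x),\qquad z\le\Psi(s,u)=(m+\rho u)s+O(s^2).\tag{5}$$

Suppose $y'$ has a fixed Lipschitz constant. Since $\partial_u\Psi=O(s)$, the *slack* $\sigma=\Psi(s,y')-y$ satisfies, almost everywhere,
$$\sigma'=\phi(y')+O(s).\tag{6}$$

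For $s\ne0$, put $E=-b_j/a_j$. Constraint $j$ reads $u\ge E$ if $\rho s>0$, and $u\le E$ if $\rho s<0$. Hence, on $\mathcal X$ near $p$,
$$k_0=D=\begin{cases}\max\{\hat D,E\},&\rho s>0,\\ \hat D,&\rho s\le0.\end{cases}\tag{7}$$
Moreover, $\partial_zE>0$ where $\rho s>0$. On any set where $z/s$ is bounded, Taylor expansion gives
$$E=\frac{z/s-m}{\rho}+O(s),\qquad\partial_zE=\frac1{\rho s}+O(1),\qquad\partial_sE=O(1/|s|).\tag{8}$$

### B. Proof of Lemma 1

Safe trajectories are uniformly Lipschitz. Any sequence of them, extended to the left by constants, has a subsequence that converges uniformly, with derivatives converging weakly. The constraints (1) are affine in $u$ and pass to the limit. Thus $\mathcal R$ is compact.

The maximum and minimum of two safe trajectories are safe. Two states in one slice of $\mathcal R$ therefore start ordered safe trajectories $y_1\le y_2$. The region between them lies in $\mathcal X$ by Assumption 1.

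Extend $x\mapsto\mathcal U_x$ outside this region by vertical projection. The resulting map is bounded, has closed graph, and has nonempty convex values. Its differential inclusion therefore has a solution from every initial state [14, Ch. 2]. From a state between $y_1$ and $y_2$, follow such a solution, switching to $y_1$ or $y_2$ if it meets one of them. This gives a safe trajectory, so the slices are intervals. The last claim follows from the choice of $\eta$. ∎

### C. Proof of Lemma 2

Suppose $\phi(u_a)<0$, so that $\phi<0$ on $[u_d,u_a]$. Let $y$ be a safe trajectory from $p$. The function $v=y/s$ is bounded for $s>0$. By (5), $v\le m+\rho y'+O(s)$, and hence
$$sv'=y'-v\ge-\phi(y')-O(s)\ge c$$
for almost all small $s>0$. This forces $v\to-\infty$ as $s\downarrow0$, a contradiction. So $\phi(u_a)>0>\phi(u_d)$, and the slope $\rho-1$ of $\phi$ is positive. ∎

### D. Proof of Lemma 3

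Since $a_j$ and $b_j$ are $C^2$ and vanish at $p$, the function $F(s,v)=E(s,sv)$ extends to a $C^1$ function across $s=0$. We have
$$F(s,u^*+w)=u^*-\beta w+H(s,w),\qquad H(0,\cdot)=0.$$
For $\gamma=s(u^*+w)$, the equation $\gamma'=E(s,\gamma)$ becomes $sw'+(1+\beta)w=H(s,w)$. It is solved by a fixed point of
$$w(s)=\int_0^1t^\beta H(ts,w(ts))\,dt.$$
Both $H$ and $\partial_wH$ tend to zero with $s$, uniformly for $|w|\le1$. For small $r$, this map is therefore a contraction of the unit ball of $C[-r,r]$. Its fixed point is $O(s)$, so $\gamma'=u^*+O(s)$.

For $s\ne0$, differentiating $a_j\gamma'+b_j=0$ gives
$$a_j\gamma''=-(a_j'\gamma'+\partial_sb_j+\partial_zb_j\,\gamma').$$
The right side is $O(s)$ because $\phi(u^*)=0$. Thus $\gamma''$ is bounded and $\gamma'$ is Lipschitz. As $u_d<u^*<u_a$, (5) shows that $\gamma'(s)$ is admissible on and below $\gamma$.

On $[-r,0]$, $\gamma$ leads to $p\in\mathcal R$, so $\gamma\le Z_u$. If this inequality were strict at some $s<0$, Lemma 1 would give a safe trajectory $y$ starting just above $\gamma$. While $y>\gamma$ and $s<0$, we have $y'\ge E(s,y)\ge E(s,\gamma)=\gamma'$. Hence $y(0)>0$, contrary to (5). ∎

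### E. Proof of Lemma 4

At a nonsingular state of $\mathcal R$, each constraint with $a_i=0$ is strict, and remains inactive nearby for bounded inputs. Thus $A$, $D$ and $k_0$ are locally Lipschitz on $\mathcal R\setminus\Sigma$. By compactness, it remains to examine a neighbourhood of each $p\in\Sigma$.

(i) Let $x\in\mathcal R$ be near $p$, let $t=\|x\|>0$, and fix $c$ small.

If $|s|\ge2ct$, then the first coordinate keeps its sign on $\mathbb B(x,ct)$, and $\nabla E=O(1/t)$ there by (8). If $|s|<2ct$, then (5) forces $z\le-t/2$, and constraint $j$ is inactive on $\mathbb B(x,ct)$.

In both cases $k_0$ is $O(1/t)$-Lipschitz on $\mathcal R\cap\mathbb B(x,ct)$. For pairs of states at least $c\delta$ apart, use $|k_0|\le\bar u$.

(ii) Here $\rho>0$, so $k_0=\hat D$ for $s\le0$. If $x\in\mathcal R$ and $s>0$, tightness gives $z\le u_ds+O(s^2)$. Therefore
$$\Psi(s,\hat D(x))-z\ge s\big(\phi(u_d)-O(\|x\|)\big)>0,$$
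and again $k_0=\hat D$.

(iii) In (7), $\hat D$ is Lipschitz and $E$ increases with $z$ wherever it is used. The reflection $(z,u)\mapsto(-z,-u)$ preserves the asserted property. ∎

### F. Proof of Lemma 5

Take a safe trajectory from $(s_1,Z_u(s_1))$, and let $y_u$ be its maximum with $z_0+2\eta$. Then $y_u'\ge D(s,y_u)=k_0(s,y_u)$. Define $y_l$ symmetrically.

The region strictly between $y_l$ and $y_u$ lies in $\mathcal R^\circ$ and contains no singular state, so $k_0$ is locally Lipschitz there. While a solution $y$ stays in this region, Lemma 4(iii) gives
$$(y_u-y)'\ge-L(y_u-y),\qquad(y-y_l)'\ge-L(y-y_l).$$
The solution therefore never reaches $y_u$ or $y_l$, and it ends in the target. Since $y_u\le Z_u$, we obtain (3). The same differential inequality for two solutions gives (4). ∎

### G. Proof of Lemma 6

By (6), $y_d$ is a trajectory on $[0,r]$. Along it $\hat D$ is admissible, so it solves $z'=k_0$. Since $p$ is not tight, $y_d(s_1)<Z_u(s_1)$ for some $s_1\in(0,r)$. Lemma 5 gives $(r,y_d(r))\in\mathcal R^\circ$.

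Now solve $z'=\hat D(s,z)+\theta$ from $x$. For small $\theta_0$, this input stays below $\hat A$. The slack starts nonnegative and increases by (6), so the solution is a trajectory. At $s=r$ it is within $O(\|x\|+\theta)$ of $y_d(r)$. It is therefore in $\mathcal R$ when $\|x\|$ and $\theta_0$ are small enough. ∎

### H. Proof of Theorem 3

*Step 1: regularity.* On $\mathcal R\setminus\bigcup_p\mathcal W_p$, the feedback is admissible by Lemma 3 and the convexity of $\mathcal U_x$. Near a saddle of type 2,
$$k_\delta=\gamma'+(1-\chi)(k_0-\gamma'),$$
where $\chi$ is extended by zero. The factor $1-\chi$ is $1/\delta$-Lipschitz and vanishes on $\mathbb B(p,\delta)$. Lemmas 3 and 4 now give the bound $O(1/\delta)$.

*Step 2: the states that are served.* Let $\mathcal S_p$ be the set of states in $\mathcal R^\circ$ whose $k_0$-trajectory meets $\mathcal W_p$. It is relatively open in $\mathcal R^\circ$. We claim that
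$$\mathcal R^\circ\setminus\bigcup_p\mathcal S_p\subseteq\mathcal R_{k_\delta}.\tag{9}$$

From a state on the left of (9), the solutions for $k_0$ and $k_\delta$ agree until they enter $\mathbb B(p,2\delta)$ for some saddle $p$ of type 2. If this never happens, we are done. Otherwise the entry point, which may be the initial state, satisfies $z\le\gamma(s)$.

For $s\ge0$, constraint $j$ puts no lower bound on $u$, so $\hat D$ is admissible on and below $\gamma$. Lemmas 3 and 6 then give $\gamma\le Z_u$ on a fixed neighbourhood of $0$. Also $k_\delta\le\gamma'$ on the graph of $\gamma$. The solution therefore stays on or below $\gamma$, and is a trajectory, up to $s=2\delta$.

From there it follows $z'=\hat D$ inside $\mathcal R$, as in the proof of Lemma 6. It reaches $s=r$ within $O(\delta)$ of $y_d(r)$. Its gaps to $Z_l$ and $Z_u$ are then bounded below independently of $\delta$, and by (3) they remain so under $k_0$. A trajectory passing within $2\delta$ of a later singular state would have a gap $O(\delta)$ on that state's slice. Hence no further removed or modified region is met, and (9) follows.

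*Step 3: the size of $\mathcal S_p$.* For type 3 it is empty.

Let $p$ be a saddle of type 2. A $k_0$-trajectory in $\mathcal R^\circ$ is below $\gamma$ at $s=0$. It cannot cross $\gamma$ upwards near $p$, by Lemma 4(iii) and the inequality $k_0\le\gamma'$ on $\gamma$. Thus $\mathcal S_p\subseteq\{0<s<2\delta\}$, and it lies within $O(\delta)$ of $p$.

In all other cases $\mathcal W_p=\mathbb B(p,\delta)$. The part of $\mathcal S_p$ with $s\ge-\delta$ lies within $O(\delta)$ of $p$. A $k_0$-trajectory $y$ from the remaining part has $y(-\delta)=O(\delta)$. By (4), every slice of $\mathcal S_p$ has diameter $O(\delta)$. This gives $|\mathcal S_p|=O(\delta)$ and settles type 1.

For the remaining types, put $v=y/s$ and $t=\log|s|$ on the part of $[-r,-\delta]$ where $y$ is defined. Since $|y(s)|\le O(\delta)+\bar u|s|$, the function $v$ is bounded independently of $\delta$. It satisfies
$$\frac{dv}{dt}=k_0-v.$$

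Suppose $p$ has type 2 or 4 and is not a saddle. Either $\rho>0$ and $k_0=\hat D$ for $s<0$, or $\phi>0$ on $[u_d,u_a]$. In both cases $\phi(k_0)$ has a positive lower bound along $y$. Dividing (5) by $s<0$ gives $v\ge m+\rho k_0-O(|s|)$, so $dv/dt\le-c$. As $v$ is bounded, $t$ ranges over an interval of bounded length. Thus $y$ starts within $O(\delta)$ of $p$, and $|\mathcal S_p|=O(\delta^2)$.

Suppose $p$ has type 5. By (7) and (8),
$$\frac{dv}{dt}=f(v)-v+O(s),\qquad f(v)=\max\{u_d,\ u^*-\beta(v-u^*)\}.$$
The function $f$ is nonincreasing and fixes $u^*$. Hence $d|v-u^*|/dt\le-|v-u^*|+O(|s|)$, which gives
$$|v-u^*|=O(\delta/|s|+|s|).$$
For a large fixed $n$ and small $r$, it follows that $k_0=E$ along $y$ on $[-r,-n\delta]$. By (8), the difference $w$ of two such trajectories satisfies $w'=(\beta/|s|+O(1))w$ there.

The slice of $\mathcal S_p$ at such an $s$ therefore has diameter $O(\delta(\delta/|s|)^\beta)$. For $s<-r$, (4) gives diameter $O(\delta^{1+\beta})$. Integrating,
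$$|\mathcal S_p|=O\Big(\delta^2+\delta^{1+\beta}\int_\delta^1\xi^{-\beta}d\xi\Big)=O(\omega_p(1/\delta)).$$

With (9), this proves the area bound. For types 2, 3 and 4, we showed that $\mathcal S_p$ lies within $O(\delta)$ of $p$. The last assertions follow because $\mathcal R_{k_\delta}$ is closed, $\mathcal R^\circ$ is dense in $\mathcal R$, and no singular state in $\mathcal R$ lies at the start of the path. ∎

### I. Proof of Proposition 1

(i) By (6), $y_d$ has positive slack on $[-r,0)$. It is thus a trajectory into $p$, and lies in $\mathcal R$.

A safe trajectory $y$ from this arc satisfies $y'\ge\hat D(s,y)$, so $y\ge y_d$. If it were strictly above $y_d$ before $s=0$, Gronwall's inequality would give $y(0)>0$, contrary to (5). Hence $y=y_d$ up to $p$. If $y'$ were continuous at $0$, the slack for small $s>0$ would be $\phi(u_d)s+o(s)<0$.

(ii) Fix a small $\varepsilon>0$ and put $h=\varepsilon/J\le\varepsilon$. The strip
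$$-r\le s\le-r/2,\qquad y_d(s)-\varepsilon h\le z\le y_d(s)$$
lies in $\mathcal R$ and has area $r\varepsilon^2/(2J)$. Suppose a safe trajectory $y$ with $J$-Lipschitz derivative starts in it. Constants below do not depend on $\varepsilon$ or $J$.

Gronwall's inequality gives $y\ge y_d-O(\varepsilon h)$ up to $s=r$. Also $y(0)\le0$, so $y(0)=O(\varepsilon h)$. With $u_0=y'(0)$, for $|s|\le h$ we have
$$y'(s)=u_0+O(\varepsilon),\qquad y(s)=u_0s+O(\varepsilon h).$$
Comparison with $y_d$ at $s=\pm h$ gives $u_0=u_d+O(\varepsilon)$. Constraint (5) at $s=h$ gives $\phi(u_0)\ge-O(\varepsilon)$. For small $\varepsilon$, this contradicts $\phi(u_d)<0$. ∎

### J. Proof of Theorem 2

The upper bound is Theorem 3, with $\delta$ a suitable multiple of $1/K$.

For the lower bound, let $k$ be $K$-Lipschitz with $K$ large. A safe closed-loop trajectory has a $J$-Lipschitz derivative, where $J=(1+\bar u)K$. By continuity it satisfies (1) at every point. We show that each $p\in\Sigma$ causes a loss of at least $c\,\omega_p(K)$. Type 1 is covered by Proposition 1(ii), and type 3 needs no proof.

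*Step 1: a loss of $cK^{-2}$ for types 2, 4 and 5.* Choose $\theta>0$ such that $u_d+6\theta<u_a$ and $\phi>0$ on $[u_d,u_d+6\theta]$. For type 2, also require $6\theta\le\theta_0$. For small $h$, define
$$\mathcal P_h=\{(s,(m+\rho v)s):\ \rho s>0,\ |s|\le h,\ 4\theta\le v-u_d\le5\theta\}.$$
On this set $E=v+O(h)$. So $E$ is admissible, and every admissible input is at least $u_d+4\theta-O(h)$.

We have $\mathcal P_h\subseteq\mathcal R$. For type 2 this is Lemma 6. For types 4 and 5, the set lies in $s<0$. Holding the input at its initial value $E$ increases the slack by (6). The trajectory thus reaches $s=0$ just below $p$, at a state of $\mathcal R$.

We next construct a set $\mathcal Q_h\subseteq\mathcal R$ that forces a smaller input. For type 2, take
$$\mathcal Q_h=\{(s,(m+\rho v)s):\ \rho s<0,\ |s|\le h,\ \theta\le v-u_d\le2\theta\}.$$
Here $\hat D$ is admissible, so Lemma 6 applies. Every admissible input is at most $u_d+2\theta+O(h)$.

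For types 4 and 5, take
$$\mathcal Q_h=\{0\le s\le h,\ y_d(s)-\theta h\le z\le y_d(s)\}.$$
This set lies in $\mathcal R$ by tightness. A safe trajectory from it stays on or below $Z_u=y_d$ near $p$. Its mean slope over the next interval of length $h$ is therefore at most $u_d+\theta+O(h)$.

Both $\mathcal P_h$ and $\mathcal Q_h$ have area at least $ch^2$. For every continuous $k$ and all small $h$, we have shown:

$(\ast)$ *If $\mathcal R_k$ meets both $\mathcal P_h$ and $\mathcal Q_h$, then $k$ varies by at least $\theta$ within distance $O(h)$ of $p$.*

Take $h$ to be a small multiple of $1/K$. Then a $K$-Lipschitz feedback loses one of the two sets entirely.

*Step 2: the sharp bound for type 5.* Put $h=\varepsilon/J$, with $\varepsilon$ small and fixed. By Lemma 3, $\mathcal R$ contains
$$\mathcal T=\{-r\le s\le-h,\ \ 0\le\gamma(s)-z\le\varepsilon h\,(h/|s|)^\beta\}.$$
Suppose a safe closed-loop trajectory $y$ starts in $\mathcal T$. Then $w=\gamma-y$ is nonnegative for $s\le0$. As long as $w\le|s|$, (8) gives
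$$w'\le E(s,\gamma)-E(s,y)\le(\beta/|s|+O(1))\,w.$$
Hence $w(s)=O(\varepsilon h(h/|s|)^\beta)$ for $s\le-h$. For small $\varepsilon$ this is less than $h$, so the condition $w\le|s|$ persists up to $s=-h$.

It follows that $y(-h)=-u^*h+O(\varepsilon h)$, and that $y'(-h)\ge E(-h,y(-h))\ge u^*-O(\varepsilon)$. Since $y'$ is $J$-Lipschitz, $y'\ge u^*-O(\varepsilon)$ on $[-h,h]$. As $u^*>u_d$, for small $\varepsilon$ we get
$$y(h)\ge u^*h-O(\varepsilon h)>y_d(h)=Z_u(h),$$
a contradiction. All of $\mathcal T$ is therefore lost, and
$$|\mathcal T|=\varepsilon h^{1+\beta}\int_h^r\xi^{-\beta}d\xi\asymp\omega_p(K).\qquad∎$$

### K. Proof of Theorem 1

If (iii) holds, every $\mathcal W_p$ is empty. Then (9) and the closedness of $\mathcal R_{k_\delta}$ give (ii). Clearly (ii) implies (i).

Suppose (i) holds. Closed-loop trajectories are $C^1$, so Proposition 1(i) excludes type 1. Letting $h\to0$ in $(\ast)$ excludes types 2, 4 and 5. ∎

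### L. Proofs of the corollaries

*Corollary 1.* Write $b_j=\bar b_j-t_j$, where $t\in\mathbb R^{2N}$ collects the signed torque limits. There are finitely many pairs $(j,s_p)$ with $a_j(s_p)=0$. Fix one, belonging to joint $i$.

If $C_i(s_p)=0$, this pair gives a singular state for only one value of $t_j$. Otherwise $t_j$ determines a single candidate $p$, which lies on a speed bound for only two values of $t_j$. It also determines $\phi$. Since $\rho=-M_i'/(2C_i)\ne1$, the function $\phi$ has exactly one zero.

Fix $t_j$. Assumption 3 can fail at $p$ only in one of three ways:

- another constraint is singular at $p$;
- two of the numbers $-b_n(p)/a_n(s_p)$, taken over $a_n(s_p)\neq0$, coincide;
- one of these numbers is the zero of $\phi$.

Each event confines the other limits to finitely many hyperplanes.

For tightness, let $\mathcal F$ be the set of values of the other limits for which $p\in\mathcal R$. It is closed, by the compactness argument of Lemma 1. From a point of $\mathcal F$, raise all these limits by the same positive amount. A safe trajectory from $p$ remains safe, while $u_d$ strictly decreases. That trajectory lies strictly above the new braking arc just after $p$, so $p$ is not tight.

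Tightness is therefore possible only at the first point of $\mathcal F$ on each line with direction $\mathbf 1=(1,\dots,1)$. These points form the Borel set $\mathcal F\setminus\bigcup_{n\ge1}(\mathcal F+\mathbf 1/n)$, which is null by Fubini's theorem. Theorem 2 now gives the three cases. ∎

*Corollary 2.* Lagrange's equation for joint $i$ gives
$$C_i=M_i'-\tfrac12\,q'^\top\frac{\partial M_L}{\partial q_i}q'.$$
Substituting in $\rho=-M_i'/(2C_i)$ proves the formula. If $M_L$ does not depend on $q_i$, then $\rho=-1/2$. This excludes type 3 and, by Lemma 2, type 1. It also gives $\beta=2$ at a saddle. All remaining entries of Table I equal $K^{-2}$. ∎
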